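# BOUNDED VARIATION OF OPTIMAL CONTROLS AND OF THEIR EULER APPROXIMATIONS UNDER CONTROL-AFFINE MIXED CONSTRAINTS WITHOUT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with $C^2$ data, a Hamilton function that is strongly convex in the control, and finitely many mixed control-state constraints that are affine in the control. We prove that the control of every normal extremal has bounded variation. No rank condition is imposed, and the control may jump. On quasi-uniform grids the variation of the Euler controls is bounded independently of the mesh, provided that the discrete states, controls and adjoints are bounded and the multipliers are bounded in $L^1$. For a class of convex problems with affine dynamics and constraints, a Slater and a controllability condition imply these bounds. The controls then converge in $L^p$, $1\le p<\infty$, with the sharp order $\min\{1/2,1/p\}$. Bounded variation can fail for a single $C^\infty$ constraint that is convex rather than affine in the control.

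*2020 Mathematics Subject Classification.* Primary: 49N60, 49M25; Secondary: 49K15, 90C31.

*Key words and phrases.* Optimal control, nonregular mixed constraints, bounded variation, Euler discretization, convergence order.

## 1. Introduction

Error estimates for discretized optimal control problems depend on the regularity of the optimal control. Hager [11] proves Lipschitz continuity for strongly convex problems whose active constraints satisfy a linear independence condition. Dontchev and Hager [7] recover such a result from estimates for the Euler scheme. Under independence and coercivity conditions, Malanowski et al. [12] and Dontchev et al. [8] obtain first order convergence of this scheme. Shvartsman and Vinter [14] prove Lipschitz and Hölder continuity under positive linear independence for state constraints and time-dependent control constraints.

Gerdts and Kunkel [10] admit discontinuous controls. They assume that the optimal control and the multiplier of the mixed constraints have bounded variation. Under a stability hypothesis they obtain the convergence order $1/p$ in $L^p$.

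For strongly convex problems, jumps can occur when the control gradients of the active constraints degenerate. Necessary conditions for such *nonregular* mixed constraints go back to Dubovitskii and Milyutin, see Dmitruk and Osmolovskii [5] and Becerril and Cortez [1]. They provide an adjoint of bounded variation. For pure state constraints this property passes directly to the control, which is a Lipschitz function of time, state and adjoint.

For mixed constraints that argument breaks down. The minimizer of the Hamilton function need not depend continuously on time and state. Even under the Mangasarian–Fromovitz condition the dependence need not be Lipschitz, see Robinson [13]. Related results on moving sets use a constant rank condition [2] or definability of the moving set [4]. Neither is available here, since the rank varies and the admissible control set moves with the unknown state.

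The purpose of this paper is to decide whether the bounded variation of the control, assumed in [10], can be proved without a rank condition. For strongly convex Hamilton functions and constraints that are affine in the control, the answer is affirmative at every normal extremal. We are not aware of an earlier result of this kind. For constraints that are only convex in the control the answer is negative in general, but affirmative if the multiplier is bounded and the adjoint is Lipschitz. Problems in which the control enters the Hamilton function linearly are not covered.

We consider the following problem on $T:=[0,1]$.

**Problem 1.** Let $J$, $f_0$, $f$, $\psi$, $c$ be twice continuously differentiable in all arguments, including time, and let $c$ have $m$ components. Find $x\in W^{1,\infty}(T,\mathbb R^{n_x})$ and $u\in L^\infty(T,\mathbb R^{n_u})$ that minimize
$$J(x(0),x(1))+\int_0^1 f_0(t,x(t),u(t))\,dt$$
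subject to $\psi(x(0),x(1))=0$ and
$$x'(t)=f(t,x(t),u(t)),\qquad c(t,x(t),u(t))\le 0\qquad\text{a.e. in }T.$$

The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, or Lebesgue measure. We write $\operatorname{Var}$ for total variation, $\|\cdot\|_p$ for the $L^p$-norm, and $\Delta a_i:=a_{i+1}-a_i$. Vector inequalities are componentwise. Sums run over all indices for which their terms are defined.

Sections 2 and 3 state the continuous and discrete optimality conditions. Section 4 contains the main results, Theorems 4.3 and 4.4, which rest on the finite dimensional estimate in Proposition 4.1. Section 5 derives the convergence order for convex problems. Section 6 shows by examples that the results are sharp.

## 2. The continuous problem

Define
$$H_0(t,x,u,\lambda):=f_0(t,x,u)+\lambda^\top f(t,x,u),\qquad H:=H_0+\eta^\top c(t,x,u).$$

**Definition 2.1.** A feasible pair $(x,u)$ is *stationary* if there are $\lambda\in BV(T,\mathbb R^{n_x})$ and $\eta\in L^1(T,\mathbb R^m)$ such that, a.e. in $T$,
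$$\nabla_uH(t,x,u,\lambda,\eta)=0,\qquad \eta\ge0,\qquad \eta^\top c(t,x,u)=0. \tag{1}$$

These conditions are part of the local minimum principle for nonregular constraints in its normal form, compare [1, 5]. Every normal extremal is therefore stationary. We shall not need the adjoint equation.

Let $U\subset\mathbb R^{n_u}$ be a compact convex set and let $\gamma>0$. The set $U$ is not a constraint. It only serves to contain the control values. We use the following conditions.

**(A1) Affine constraints:** $c(t,x,u)=c_0(t,x)+D(t,x)u$.

**(A2) Strong convexity at $(t,x,\lambda)$:** $\nabla^2_{uu}H_0(t,x,w,\lambda)\succeq\gamma I$ for all $w\in U$.

Nothing is assumed about the rank of $D$. Its rows may vanish or become dependent on arbitrary sets. In particular, state constraints of any order are included.

The next condition is used only to show that a minimizer is stationary. Derivatives are evaluated along the pair under consideration.

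**(A3) Linearized Slater condition:** The map $(y,w)\mapsto\psi'\,(y(0),y(1))$ is surjective on the space of solutions $(y,w)\in W^{1,\infty}\times L^\infty$ of $y'=f_xy+f_uw$. Some solution in its kernel satisfies $c+c_xy+c_uw\le-\delta$ a.e., with $\delta>0$.

**Lemma 2.2.** *Every weak local minimizer of Problem 1 that satisfies (A3) is stationary.*

*Proof.* This is standard, see Appendix A. ∎

## 3. The discretized problem

Let $0=t_0<\dots<t_N=1$, $h_i:=\Delta t_i$ and $h:=\max h_i$. The Euler grids are assumed to be quasi-uniform: $h/\min h_i$ is bounded by a fixed constant.

**Problem 2.** Minimize $J(x_0,x_N)+\sum h_if_0(t_i,x_i,u_i)$ subject to $\psi(x_0,x_N)=0$ and
$$x_{i+1}=x_i+h_if(t_i,x_i,u_i),\qquad c(t_i,x_i,u_i)\le0,\qquad i=0,\dots,N-1.$$

Let $u_h$ be the piecewise constant control and $x_h$ the piecewise affine state with these nodal values. A feasible point is *stationary* if there are $\lambda_0,\dots,\lambda_N$ and $\eta_0,\dots,\eta_{N-1}$ with
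$$\lambda_i=\lambda_{i+1}+h_i\nabla_xH(t_i,x_i,u_i,\lambda_{i+1},\eta_i), \tag{2}$$
$$\nabla_uH(t_i,x_i,u_i,\lambda_{i+1},\eta_i)=0,\qquad\eta_i\ge0,\qquad\eta_i^\top c(t_i,x_i,u_i)=0. \tag{3}$$
Every Karush–Kuhn–Tucker point is stationary. The multiplier of the inequality at $t_i$ is $h_i\eta_i$.

## 4. Bounds on the total variation

We begin with an estimate for a finite sequence of complementarity problems. Its constants do not depend on the conditioning of the constraint matrices. The arbitrarily small factor $\varepsilon$ matters because, in the application, $V$ itself contains the variation of the control.

**Proposition 4.1.** *Let $t_0<\dots<t_N$ and $h_i=\Delta t_i\le h$. For $i=0,\dots,N$, let $G_i:\mathbb R^{n_u}\to\mathbb R^{n_u}$ be Lipschitz with constant $L$ and strongly monotone with constant $\gamma>0$. Let $D_i\in\mathbb R^{m\times n_u}$, $u_i\in\mathbb R^{n_u}$ and $\eta_i,g_i\in\mathbb R^m$ satisfy*
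$$G_i(u_i)+D_i^\top\eta_i=0,\qquad \eta_i\ge0,\quad g_i\ge0,\quad\eta_i^\top g_i=0. \tag{4}$$
*Assume $|\Delta D_i|\le Lh_i$ and $\sup_w|G_{i+1}(w)-G_i(w)|\le q_{i+1}$. Define*
$$v_i:=\frac{\Delta g_i+D_i\Delta u_i}{h_i},\qquad V:=\max|v_i|+\sum|\Delta v_i|,\qquad Q:=\sum q_i. \tag{5}$$
*Then for every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,\gamma,L,m$, such that*
$$\sum|\Delta u_i|\le\varepsilon V+C_\varepsilon\Big(Q+h\sum|\eta_i|\Big). \tag{6}$$

The proof approximates the points $u_i$ by the solution path of a regularized problem. The speed of this path is governed by the singular values of the active constraints. An active set that occupies a small part of a time interval contributes little to the length. If it occupies a large part, fast motion forces a large multiplier.

*Proof.* We may assume $\gamma\le1\le L$. In this proof $C$ depends only on $\gamma,L,m$. Let $P$ be an integer, sufficiently large in terms of these three numbers, and put $\rho:=P^7h$.

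*Step 1: A regularized path.* We add a virtual control, as in [9]. For $z=(w,\omega)\in\mathbb R^{n_u}\times\mathbb R^m$ and $t\in[t_i,t_{i+1})$ set
$$\Gamma(t,z):=(G_i(w),\omega),\qquad A(t):=(D_i,\,-\rho I),$$
$$v(t):=v_i,\qquad b(t):=D_iu_i+g_i+(t-t_i)v_i.$$
At $t=t_N$ use the same formulas with $i=N$ and $v_N:=v_{N-1}$. Consider the system
$$\Gamma(t,z)+A(t)^\top\xi=0,\qquad A(t)z+e=b(t),\qquad \xi\ge0,\quad e\ge0,\quad\xi^\top e=0. \tag{7}$$
It describes a strongly monotone variational inequality on a nonempty polyhedron. Hence it has a solution $(z(t),\xi(t),e(t))$.

Suppose that $(\tilde z,\tilde\xi,\tilde e)$ satisfies the sign and complementarity conditions in (7), and the two equations with residuals $\alpha$ and $\beta$. Then
$$|\tilde z-z(t)|+\rho|\tilde\xi-\xi(t)|\le C\big(|\alpha|+|\beta|/\rho\big). \tag{8}$$
Indeed, the differences satisfy $\delta\xi^\top\delta e\le0$, and therefore
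$$\gamma|\delta z|^2\le|\alpha||\delta z|+|\beta||\delta\xi|,\qquad \rho|\delta\xi|\le|A^\top\delta\xi|\le|\alpha|+L|\delta z|.$$
These two inequalities imply (8). In particular, the solution of (7) is unique and is Lipschitz on each cell $[t_i,t_{i+1})$.

Apply (8) to the triple $((u_i,0),\eta_i,g_i)$. At $t_i$ its residuals are $|\alpha|=\rho|\eta_i|$ and $\beta=0$. For the left limit of (7) at $t_i$ we have $b(t_i-)=D_{i-1}u_i+g_i$, so that $\beta=0$ and $|\alpha|\le q_i+(Lh+\rho)|\eta_i|$. Thus
$$|z(t_i)-(u_i,0)|+\rho|\xi(t_i)|\le C\rho|\eta_i|,\qquad |z(t_i)-z(t_i-)|\le C(q_i+\rho|\eta_i|). \tag{9}$$

Let $|dz|$ and $|dv|$ be the variation measures of $z$ and $v$. Define finite measures on $\mathbb R$, supported in $[t_0,t_N]$, by
$$q:=\sum q_i\delta_{t_i},\qquad\mu:=|dz|+|dv|+q+\rho\sum|\eta_i|\delta_{t_i},$$
and let $\bar\mu$ be the total mass of $\mu$. If $t,\tau\in[t_0,t_N]$ lie in an interval $I$, then
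$$|A(t)-A(\tau)|\le L(|I|+h),\qquad\sup_z|\Gamma(t,z)-\Gamma(\tau,z)|\le q(I), \tag{10}$$
$$\big|e(t)-e(\tau)+A(\tau)(z(t)-z(\tau))-(t-\tau)v(\tau)\big|\le C(|I|+h)\,\mu(I). \tag{11}$$
The bounds (10) are immediate. For (11), note that $b$ jumps by $(D_i-D_{i-1})u_i$ at $t_i$. If $\tau<t$, the vector in (11) therefore equals
$$\int_\tau^t(v(s)-v(\tau))\,ds+\sum_{\tau<t_i\le t}(D_i-D_{i-1})(u_i-w(t)),$$
where $w(t)$ is the first component of $z(t)$. By (9), $|u_i-w(t)|\le C\mu(I)$, and (11) follows. If $t<\tau$, the sum runs over $t<t_i\le\tau$ and changes sign.

*Step 2: The speed of the path.* For $S\subset\{1,\dots,m\}$ let $E_S$ be the set of times at which the support of $\xi(t)$ is exactly $S$. A subscript $S$ on a vector or matrix selects rows.

On $E_S$ we have $e_S=0$. Hence, a.e. on $E_S$, we have $A_Sz'=v_S$ and $\xi_j'=0$ for $j\notin S$. Within a cell, the first equation of (7) gives
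$$\gamma|z'|^2\le-(A^\top\xi')^\top z',\qquad|A^\top\xi'|\le L|z'|.$$
Thus $z'=0$ a.e. on $E_\emptyset$. For $S\ne\emptyset$, the vector $A^\top\xi'$ lies in the range of $A_S^\top$. So $|z'|$ is at most $L/\gamma$ times the norm of the orthogonal projection of $z'$ onto that range.

Choose a singular value decomposition that is constant on each cell:
$$A_S^\top y_j=\sigma_jp_j,\qquad A_Sp_j=\sigma_jy_j,\qquad\sigma_1\ge\dots\ge\sigma_{\#S}\ge\rho,$$
with orthonormal systems $(y_j)$ and $(p_j)$. Put $a_j:=|y_j^\top v_S|$. Then $|p_j^\top z'|=a_j/\sigma_j$ a.e. on $E_S$.

Let $\Lambda:=2mL/\gamma$, and partition $E_S$ according to the least index $k$ that maximizes $\Lambda^{-k}a_k/\sigma_k$. Fix $S$ and $k$, call the corresponding part $E$, and write $a:=a_k$ and $\sigma:=\sigma_k$. Then
$$|z'|\le C\,\frac a\sigma\ \text{ a.e. on }E,\qquad \frac{a_j}{\sigma_j}\le\frac1\Lambda\,\frac a\sigma\ \text{ on }E\text{ for }j<k. \tag{12}$$
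There are at most $m2^m$ such parts. It therefore suffices to estimate $\int_Ea/\sigma$.

*Step 3: Multipliers at recurrent times.* Define
$$R:=\{t\in E_S:\ E_S\cap[t+2h,t+Ph]\ne\emptyset\}.$$
This set is measurable, since $E_S$ is a countable union of compact sets. In any interval of length $Ph$, the set $E_S\setminus R$ has diameter at most $2h$. Hence
$$|I\cap(E_S\setminus R)|\le4|I|/P\qquad\text{for every interval with }|I|\ge Ph. \tag{13}$$

Let $t\in R$. Choose $s\in E_S\cap[t+2h,t+Ph]$ and a grid point $\tau\in(t,t+h]$. Then $\tau=\theta t+(1-\theta)s$ with $1/P\le\theta<1$. Put
$$(\tilde z,\tilde\xi,\tilde e):=\theta\,(z,\xi,e)(t)+(1-\theta)\,(z,\xi,e)(s).$$
This triple satisfies complementarity, because $t$ and $s$ both belong to $E_S$. Since the multipliers are nonnegative, $\theta|\xi(t)|$ and $(1-\theta)|\xi(s)|$ are at most $|\tilde\xi|$. By (10) and (11), the residuals of the triple in system (7) at time $\tau$ satisfy
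$$|\alpha|\le C\mu([t,s])+CPh|\tilde\xi|,\qquad|\beta|\le CPh\,\mu([t,s]).$$
In the second bound the terms containing $v(\tau)$ have cancelled.

By (9), $\rho|\xi(\tau)|\le C\mu([t,s])$. Thus (8) yields $\rho|\tilde\xi|\le C\mu([t,s])+CPh|\tilde\xi|$. For large $P$ the last term can be absorbed, and so $|\xi(t)|\le CP\rho^{-1}\mu([t,t+Ph])$. Integration gives
$$\int_R|\xi|\,dt\le CP^2h\rho^{-1}\bar\mu=CP^{-5}\bar\mu. \tag{14}$$

*Step 4: A partition adapted to $\sigma$.* Put $s_0:=t_0$ and $s_{l+1}:=s_l+\sigma(s_l)/(4L)$ as long as $s_l\le t_N$. Since $\sigma\ge\rho$, finitely many blocks $W_l:=[s_l,s_{l+1})$ cover $[t_0,t_N]$. Singular values are 1-Lipschitz functions of the matrix. By (10) and $Lh\le\rho/4$,
$$\tfrac12\sigma(s_l)\le\sigma(t)\le\tfrac32\sigma(s_l)\qquad\text{for }t\in\overline{W_l}\cap[t_0,t_N].$$

In each block that meets $E$, choose a point of $E$ at which $a$ is largest. This is possible because $a$ takes finitely many values. Call these points $\tau_1<\dots<\tau_r$.

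For $\nu\le r-2$, the interval $I=[\tau_\nu,\tau_{\nu+2}]$ contains the whole block that follows the block of $\tau_\nu$. Therefore $|I|\ge\sigma(\tau_\nu)/(12L)\ge h$. Apply (11) with $\tau=\tau_\nu$ and $t=\tau_{\nu+2}$, select the rows in $S$, and multiply by $y_k(\tau_\nu)^\top$. As $e_S$ vanishes at both times,
$$|I|\,a(\tau_\nu)\le\sigma(\tau_\nu)\mu(I)+C|I|\mu(I)\le C|I|\mu(I).$$
Every point belongs to at most three of these intervals. Bounding the last two values of $a$ by $V$, we get
$$\sum_{\nu=1}^ra(\tau_\nu)\le C\bar\mu+2V. \tag{15}$$

*Step 5: Sparse and dense intervals.* Divide each block into $P^2$ half-open intervals $I$ of equal length. For large $P$ we have $|I|\ge Ph$, and $2LP^2|I|\le\sigma\le6LP^2|I|$ on $I\cap[t_0,t_N]$. Call $I$ *sparse* if $|E\cap I|\le8|I|/P$, and *dense* otherwise.

The sparse intervals in the block of $\tau_\nu$ contribute at most $Ca(\tau_\nu)/P$ to $\int_Ea/\sigma$. By (15), all sparse intervals together contribute at most $C(\bar\mu+V)/P$.

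Let $I$ be dense. By (13), $|R\cap I|>4|I|/P$. Put
$$\Xi:=\frac P{|I|}\int_{R\cap I}|\xi|\,dt.$$
The subset of $R\cap I$ where $|\xi|>\Xi$ has measure at most $|I|/P$. Hence there are $t<s$ in $R\cap I$ with
$$s-t\ge|I|/P,\qquad|\xi(t)|\le\Xi,\qquad|\xi(s)|\le\Xi.$$

Fix any $\tau\in E\cap I$, and evaluate $A$, $v$ and the singular value decomposition at $\tau$. Put
$$\zeta:=z(s)-z(t),\qquad X:=(s-t)\,a/\sigma.$$
Subtracting (11) for $t$ from (11) for $s$ gives $|A_S\zeta-(s-t)v_S|\le C|I|\mu(I)$. For $j\le k$ we multiply by $y_j^\top/\sigma_j$ and use $\sigma_j\ge\sigma$ to obtain
$$\big|\,|p_j^\top\zeta|-(s-t)a_j/\sigma_j\,\big|\le CP^{-2}\mu(I).$$
Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the orthogonal projection of $\zeta$ onto the span of $p_1,\dots,p_{k-1}$. With (12) we find
$$X\le|\zeta|+CP^{-2}\mu(I),\qquad|\zeta_1|\le\frac m\Lambda X+CP^{-2}\mu(I),\qquad|A_S\zeta_2|\le\sigma|\zeta|. \tag{16}$$

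Let $d:=\Gamma(\tau,z(s))-\Gamma(\tau,z(t))$. By (7) and (10),
$$\big|d+A_S^\top(\xi_S(s)-\xi_S(t))\big|\le2q(I)+C|I|\Xi.$$
Strong monotonicity and the last inequality in (16) now give
$$\gamma|\zeta|^2\le d^\top\zeta_1+d^\top\zeta_2\le L|\zeta||\zeta_1|+C\big(q(I)+P^2|I|\Xi\big)|\zeta|.$$
Since $Lm/(\gamma\Lambda)=1/2$, the first two inequalities in (16) imply
$$X\le\tfrac12X+C\big(P^{-2}\mu(I)+q(I)+P^2|I|\Xi\big).$$
Moreover $|I|\,a(\tau)/\sigma(\tau)\le PX$, and $\tau\in E\cap I$ was arbitrary. Therefore
$$\int_{E\cap I}\frac a\sigma\,dt\le C\Big(P^{-1}\mu(I)+Pq(I)+P^4\int_{R\cap I}|\xi|\,dt\Big).$$
By (14), all dense intervals together contribute at most $C(\bar\mu/P+PQ)$.

*Step 6: Summation.* The number $Z:=\int|z'|\,dt$ is finite by Step 1. Summing over $S$ and $k$ gives
$$Z\le CP^{-1}(\bar\mu+V)+CPQ.$$
By (9),
$$\bar\mu\le Z+V+C\Big(Q+\rho\sum|\eta_i|\Big),\qquad\sum|\Delta u_i|\le Z+C\Big(Q+\rho\sum|\eta_i|\Big).$$
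For large $P$ we absorb the term $CZ/P$ and conclude that
$$\sum|\Delta u_i|\le C\Big(P^{-1}V+PQ+P^7h\sum|\eta_i|\Big).$$
Taking in addition $P\ge C/\varepsilon$ proves (6). ∎

The next lemma applies both to Euler solutions and to samples of a continuous solution. It does not use the state equation.

**Lemma 4.2.** *Let $t_0<\dots<t_N$ be points of $T$ with $h_i=\Delta t_i\le h$. Let $(t_i,x_i,u_i,\lambda_i,\eta_i)$ satisfy (1) and $c(t_i,x_i,u_i)\le0$, with $u_i\in U$ and (A2) at $(t_i,x_i,\lambda_i)$. Put $x_i':=\Delta x_i/h_i$ and assume $|x_i|,|x_i'|,|\lambda_i|\le K$.*

*(i) If (A1) holds, then for every $\varepsilon>0$,*
$$\sum|\Delta u_i|\le\varepsilon\sum|\Delta x_i'|+C_\varepsilon\Big(1+\sum|\Delta\lambda_i|+h\sum|\eta_i|\Big). \tag{17}$$

*(ii) If the components of $c$ are convex in $u$, $|\eta_i|\le K$ and $|\Delta\lambda_i|\le Kh_i$, then*
$$\sum|\Delta u_i|^2/h_i\le C\Big(1+\sum|\Delta x_i'|\Big). \tag{18}$$

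*The constants depend only on the data, $U$, $\gamma$, $K$ and, in (i), $\varepsilon$.*

*Proof.* Put $F_i(w):=\nabla_uH_0(t_i,x_i,w,\lambda_i)$ and $c^i(w):=c(t_i,x_i,w)$. On $U$, the maps $F_i$ are strongly monotone with constant $\gamma$ and have a common Lipschitz constant $L_0$. They also satisfy $|F_{i+1}-F_i|\le C(h_i+|\Delta\lambda_i|)$ there.

(i) Let $\Pi$ be the projection onto $U$, and set
$$G_i(w):=F_i(\Pi w)+\kappa(w-\Pi w),\qquad\kappa:=\frac\gamma2+\frac{L_0^2}{2\gamma}.$$
For $p:=\Pi w-\Pi\tilde w$ and $n:=w-\tilde w-p$ we have $p^\top n\ge0$. Hence
$$(G_i(w)-G_i(\tilde w))^\top(w-\tilde w)\ge\gamma|p|^2-L_0|p||n|+\kappa|n|^2\ge\tfrac\gamma4|w-\tilde w|^2.$$
Proposition 4.1 applies with $D_i:=D(t_i,x_i)$, $g_i:=-c^i(u_i)$ and $Q\le C(1+\sum|\Delta\lambda_i|)$. By (A1),
$$h_iv_i=c^i(u_{i+1})-c^{i+1}(u_{i+1}). \tag{19}$$
Taylor's formula gives
$$v_i=-c_t(t_i,x_i,u_{i+1})-c_x(t_i,x_i,u_{i+1})x_i'+O(h_i).$$
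Thus $V\le C(1+\sum|\Delta u_i|+\sum|\Delta x_i'|)$. Using (6) with a sufficiently small factor in front of $V$, we absorb $\sum|\Delta u_i|$ and obtain (17).

(ii) Convexity, (1) and feasibility give
$$-F_i(u_i)^\top\Delta u_i\le\eta_i^\top c^i(u_{i+1})\le-\eta_i^\top(c^{i+1}-c^i)(u_{i+1}),$$
$$F_{i+1}(u_{i+1})^\top\Delta u_i\le\eta_{i+1}^\top c^{i+1}(u_i)\le\eta_{i+1}^\top(c^{i+1}-c^i)(u_i).$$
Put $k_i:=c_t(t_i,x_i,u_i)+c_x(t_i,x_i,u_i)x_i'$, where $x_N':=x_{N-1}'$. Adding the two inequalities and expanding yields
$$\gamma|\Delta u_i|^2/h_i\le\eta_{i+1}^\top k_{i+1}-\eta_i^\top k_i+C\big(h_i+|\Delta u_i|+|\Delta x_i'|\big).$$
The terms $\eta_i^\top k_i$ are bounded and telescope. Since $\sum|\Delta u_i|\le(\sum|\Delta u_i|^2/h_i)^{1/2}$, (18) follows. ∎

**Theorem 4.3 (Regularity).** *Let $(x,u)$ be stationary for Problem 1 with multipliers $\lambda,\eta$. For a.e. $t$, let $u(t)\in U$ and let (A2) hold at $(t,x(t),\lambda(t))$.*

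*(i) If (A1) holds, then $u$ has a representative of bounded variation, and*
$$\operatorname{Var}(u)\le C\big(1+\operatorname{Var}(\lambda)+\|\eta\|_1\big).$$
*Here $C$ depends only on the data, $U$, $\gamma$ and a bound for $\|x\|_\infty$ and $\|\lambda\|_\infty$.*

*(ii) If instead the components of $c$ are convex in $u$, $\lambda$ is Lipschitz and $\eta\in L^\infty$, then $u\in W^{1,2}(T,\mathbb R^{n_u})$.*

*Proof.* For $0<h<1/2$ and $p=1,2$ define the finite numbers
$$\omega_p(h):=h^{-1}\|u(\cdot+h)-u\|_{L^p(0,1-h)}.$$
For almost every $\theta\in(0,h)$, the pointwise hypotheses hold at all points $t_i=\theta+ih\in T$. Apply Lemma 4.2 to the values of $x,u,\lambda,\eta$ at these points. By the state equation,
$$\sum|\Delta x_i'|\le\frac1h\int_0^{1-h}|x'(t+h)-x'(t)|\,dt\le C(1+\omega_1(h)).$$

The means over $\theta$ of $\sum|\Delta u_i|$ and $h\sum|\eta_i|$ are $\omega_1(h)$ and $\|\eta\|_1$. Averaging (17) therefore gives
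$$\omega_1(h)\le C\varepsilon(1+\omega_1(h))+C_\varepsilon\big(1+\operatorname{Var}(\lambda)+\|\eta\|_1\big).$$
Choose $C\varepsilon\le1/2$. The resulting bound on $\omega_1(h)$ is independent of $h$. It bounds the mass of the distributional derivative of $u$, which proves (i).

Averaging (18) gives $\omega_2(h)^2\le C(1+\omega_1(h))\le C(1+\omega_2(h))$. So $\omega_2$ is bounded, which proves (ii). ∎

Together with Lemma 2.2, this yields a statement with no hypothesis on multipliers.

**Corollary 1.** *Let $f$ and $c$ be affine in $u$, and let $\nabla^2_{uu}f_0$ be positive definite everywhere. Then the control of every weak local minimizer that satisfies (A3) has a representative of bounded variation.*

*Proof.* Take for $U$ a closed ball that contains the control values. Condition (A2) holds by compactness. ∎

**Theorem 4.4 (Mesh independence).** *Consider a stationary point of Problem 2 with*
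$$u_i\in U,\qquad|x_i|\le K,\qquad|\lambda_i|\le K,\qquad\sum h_i|\eta_i|\le K,$$
*and let (A2) hold at each $(t_i,x_i,\lambda_{i+1})$.*

*(i) If (A1) holds, then $\operatorname{Var}(u_h)\le C$.*

*(ii) If instead the components of $c$ are convex in $u$ and $|\eta_i|\le K$, then $\sum|\Delta u_i|^2/h_i\le C$.*

*The constant depends only on the data, $U$, $\gamma$, $K$ and the quasi-uniformity constant.*

*Proof.* Apply Lemma 4.2 at $t_0,\dots,t_{N-1}$, with $\lambda_{i+1}$ in place of $\lambda_i$. The Euler equation and (2) give
$$|\Delta x_i'|\le C(h_i+|\Delta u_i|),\qquad|\Delta\lambda_i|\le Ch_i(1+|\eta_i|).$$
Quasi-uniformity gives $h\sum|\eta_i|\le C$. In both (17) and (18), the resulting term $\sum|\Delta u_i|$ on the right can be absorbed. ∎

**Remark 1.** By Helly's theorem, any sequence of discrete controls that satisfies Theorem 4.4 with common constants has a subsequence converging pointwise and in every $L^p$, $p<\infty$. This requires neither stability of the optimality system nor uniqueness of the multipliers.

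## 5. Convergence analysis for convex problems

For the following class, the required bounds can be derived from the data.

**Problem 3.** Let $f$ and $c$ be affine in $(x,u)$, with coefficients of class $C^2$ in $t$. Let $J$ and $\ell$ be of class $C^2$ and convex in $x$. Minimize
$$\mathcal J(u):=J(x(1))+\int_0^1\Big(\tfrac12|u|^2+\ell(t,x)\Big)dt$$
over $u\in L^\infty$, subject to
$$x'=f(t,x,u),\qquad c(t,x,u)\le0,\qquad x(0)=x^0,\qquad\Psi x(1)=x^1.$$
Here $\Psi$ is a matrix, and the terminal condition may be absent.

**Theorem 5.1 (Convergence).** *Assume that some feasible pair of Problem 3 satisfies $c\le-\delta$ a.e., with $\delta>0$. Assume also that the affine map $u\mapsto\Psi x(1)$ is surjective on $L^\infty$.*

*Then Problem 3 has a unique solution $(x_*,u_*)$, and $u_*$ has bounded variation. For small $h$ the Euler problem has a unique solution, and*
$$\|u_h\|_\infty+\operatorname{Var}(u_h)\le C,\qquad\|x_h-x_*\|_\infty\le Ch^{1/2},$$
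$$\|u_h-u_*\|_p\le Ch^{\min\{1/2,\,1/p\}},\qquad1\le p<\infty.$$

Comparing optimal values by means of a Slater point is a classical way to obtain the order $1/2$ in $L^2$, compare Dontchev [6]. The new ingredient is the uniform bound on the controls, whose admissible sets may be unbounded and degenerate.

*Proof.* *Step 1: Consistency.* Let $\mathcal J_h$ be the discrete objective. Let $u\in L^\infty$ have the state $x$, and let $\bar u$ be the function of its cell averages. The $O$-terms in this step depend on $u$ only through a bound for $\|u\|_\infty$.

Since $f$ is affine, the local Euler error for $\bar u$ is $O(h_i^2)$. So the discrete states for $\bar u$ differ from $x$ by $O(h)$. Consequently $c(t_i,x_i,\bar u_i)$ differs by $O(h)$ from the cell average of $c(t,x,u)$. Jensen's inequality gives $\mathcal J_h(\bar u)\le\mathcal J(u)+O(h)$.

If $u$ is itself piecewise constant, then $c(t,x(t),u(t))=c(t_i,x_i,u_i)+O(h)$ on each cell, and $\mathcal J(u)=\mathcal J_h(u)+O(h)$.

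*Step 2: Restoring feasibility.* Choose finitely many bounded control variations whose effects on $\Psi x(1)$ are the unit vectors. The discrete effects of their averages form a matrix $I+O(h)$. Add small combinations of these variations to the Slater control, or of their averages to its average.

This gives $\delta_0>0$ with the following property. For $|y|\le\delta_0$ and small $h$, the continuous and the discrete system each have a control $\hat u^y$ with
$$\Psi x(1)-x^1=y,\qquad c\le-\delta_0,$$
and these controls are bounded uniformly in $h$ and $y$.

In either system, let a bounded control $u$ satisfy $c\le\kappa$ and have a terminal defect $y$ with $|y|\le\kappa$, where $\kappa>0$. Then
$$\frac{\delta_0u+\kappa\,\hat u^{-\delta_0y/\kappa}}{\delta_0+\kappa} \tag{20}$$
is feasible. It differs from $u$ by $O(\kappa)$ in $L^\infty$ and in objective value.

*Step 3: Uniform bounds.* The discrete problem is feasible, strictly convex and coercive, so it has a unique solution. The convex functions $J$ and $\ell$ have affine minorants, and $\max|x_i|\le C(1+\|u_h\|_2)$. Comparison with $\hat u^0$ therefore bounds $\|u_h\|_2$, $\max|x_i|$ and $|\mathcal J_h(u_h)|$.

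Multipliers exist because the constraints are affine. Let $\chi$ be the terminal multiplier. Since $u_h$ minimizes the Lagrange function,
$$\mathcal J_h(u_h)\le\mathcal J_h(\hat u^y)+\chi^\top y-\delta_0\sum h_i|\eta_i|\qquad\text{for all }|y|\le\delta_0.$$
Hence $|\chi|+\sum h_i|\eta_i|\le C$. Here $\lambda_N=\nabla J(x_N)+\Psi^\top\chi$, and (2) does not contain $u_i$. Gronwall's inequality gives $\max|\lambda_i|+\sum|\Delta\lambda_i|\le C$.

Apply Proposition 4.1 at $t_0,\dots,t_{N-1}$ with $G_i(w):=w+f_u(t_i)^\top\lambda_{i+1}$. Then $Q\le C$. Write $c=M(t)x+D(t)u-d(t)$, and let a subscript $i$ denote evaluation at $t_i$. Formula (19) becomes
$$-v_i=\frac{\Delta M_i}{h_i}x_{i+1}+M_if(t_i,x_i,u_i)+\frac{\Delta D_i}{h_i}u_{i+1}-\frac{\Delta d_i}{h_i}.$$
The difference quotients of a $C^2$ function have uniformly bounded size and variation. Also $\|u_h\|_\infty\le\|u_h\|_1+\operatorname{Var}(u_h)$. Thus $V\le C(1+\operatorname{Var}(u_h))$, and (6) with small $\varepsilon$ gives $\|u_h\|_\infty+\operatorname{Var}(u_h)\le C$.

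*Step 4: The error.* By Steps 1 and 3 and (20), there are feasible controls $\tilde u_h$ for Problem 3 with
$$\|\tilde u_h-u_h\|_\infty\le Ch,\qquad\mathcal J(\tilde u_h)\le\mathcal J_h(u_h)+Ch.$$
For any feasible $u$, applying (20) to $\bar u$ gives $\mathcal J_h(u_h)\le\mathcal J(u)+C_uh$.

By Helly's theorem, a subsequence of $u_h$ converges pointwise and boundedly to a function $u_*$ of bounded variation. The preceding estimates show that $u_*$ is feasible and optimal. Since $\mathcal J-\frac12\|\cdot\|_2^2$ is convex, $u_*$ is unique, and for all small $h$,
$$\tfrac12\|\tilde u_h-u_*\|_2^2\le\mathcal J(\tilde u_h)-\mathcal J(u_*)\le Ch.$$
This proves the control estimate for $p\le2$ and, with Step 1, the state estimate. For $p>2$ use $\|w\|_p\le\|w\|_2^{2/p}\|w\|_\infty^{1-2/p}$. ∎

## 6. Illustrations

The first two examples show that the order in Theorem 5.1 cannot be improved for any $p$. The other two concern the hypotheses of Theorem 4.3.

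**Example 1 (A jump).** Minimize $\frac12\int_0^1u^2\,dt$ subject to
$$x'=u,\qquad x(0)=\tfrac12,\qquad x-(t-\tfrac12)u\le0.$$
The control $u\equiv-2$ gives $c\equiv-1/2$, so Theorem 5.1 applies.

Every feasible pair satisfies $x(1/2)\le0$. By the Cauchy–Schwarz inequality, the unique minimizer under this weaker condition is $u_*=-1$ on $[0,1/2)$ and $u_*=0$ on $[1/2,1]$. This control is feasible, hence optimal. Thus bounded variation cannot be improved to continuity.

On a uniform grid with odd $N$, the jump lies at the midpoint of a cell. Every piecewise constant control then satisfies $\|u_h-u_*\|_p\ge\frac12h^{1/p}$. So the order $1/p$ is sharp for $p\ge2$.

**Example 2 (Slow convergence to a constant control).** Let $k\ge2$ be an integer and write $u=(u^1,u^2)$. Minimize $\frac12\int_0^1|u|^2dt$ subject to $x'=-2t$, $x(0)=0$ and
$$u^2\le-1,\qquad u^2+t^ku^1+x+t^2\le-1.$$
The use of nearly dependent constraints is in the spirit of [13]. The control $(0,-2)$ is a Slater point. The solution is $u_*\equiv(0,-1)$, with $\eta\equiv(1,0)$ and $\lambda\equiv0$.

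On a uniform grid, $x_i+t_i^2=ht_i$. Put $\tau:=h^{1/(2k-1)}$. For $t_i\ge\tau$, conditions (3) are solved by
$$u_i=(-ht_i^{1-k},\,-1),\qquad\eta_i=(1-ht_i^{1-2k},\ ht_i^{1-2k}).$$
Summing over the cells with $t_i\in[\tau,2\tau]$ gives, for small $h$,
$$\|u_h-u_*\|_p\ge\|u_h-u_*\|_1\ge c_k\,h\tau^{2-k}=c_k\,h^{(k+1)/(2k-1)},\qquad c_k>0.$$
The exponent tends to $1/2$ as $k\to\infty$. Hence no order above $1/2$ holds for the whole class.

In particular, the order $1/p$ of [10] holds for all problems in Theorem 5.1, without a stability hypothesis, exactly when $p\ge2$. For $p<2$ it can fail even though the optimal control and the multiplier are constant.

**Example 3 (Lipschitz dependence on time does not suffice).** In Example 2, replace the second inequality by
$$u^2+tu^1+t^2\sin^2(1/t)\le-1.$$
The data are Lipschitz in $t$, as permitted in [10]. The solution is $u_*=(-t\sin^2(1/t),-1)$, with the bounded multiplier $\eta=(\cos^2(1/t),\sin^2(1/t))$. This control has infinite variation.

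**Example 4 (Convexity cannot replace (A1)).** The example rests on the existence of smooth convex functions with a Tikhonov path of infinite length, see Bolte and Pauwels [3]. We give a direct $C^\infty$ construction.

For $k\ge1$ put
$$\theta_k:=\frac{(-1)^k}{2k},\qquad n_k:=(\cos\theta_k,\sin\theta_k),\qquad r_1:=1,\qquad r_{k+1}:=\frac{r_k}{\cos(1/k)},$$
and $p_k:=r_kn_k$. The numbers $r_k$ increase to a finite limit $r$. For $j<k$ we have $|\theta_k-\theta_j|\le1/j$, and hence $n_j^\top p_k\ge r_j$.

Let $\phi\ge0$ be a convex $C^\infty$ function whose zero set is $(-\infty,0]$. Define
$$g_k(u):=\sum_{j\le k}\varepsilon_j\,\phi(r_j-n_j^\top u),$$
where $\varepsilon_1=1$ and the other coefficients are chosen inductively, together with numbers $\tau_k$ starting from $\tau_0=1$.

The only zero of $g_k$ in the disc $|u|\le r_k$ is $p_k$. By compactness there is $\tau_k\in(0,\tau_{k-1}/2)$ such that
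$$|u|\le r_k,\quad g_k(u)\le2\tau_k\quad\Longrightarrow\quad|u-p_k|\le k^{-2}. \tag{21}$$
Now choose $\varepsilon_{k+1}>0$ so small that the next summand and its derivatives up to order $k+1$ are bounded by $2^{-k-1}\tau_k$ on $|u|\le r+k$.

The limit $g:=\lim g_k$ is nonnegative, convex and of class $C^\infty$. It satisfies $g(r,0)=0$ and $g(p_k)\le\tau_k$.

For $s\ge0$ let $w(s)$ be the point of least norm in $\{g\le s\}$. Then $|w(s)|\le r$. For $s\in[\tau_k,2\tau_k]$ the point $p_k$ belongs to this set, so (21) gives $|w(s)-p_k|\le k^{-2}$. These intervals are disjoint and ordered, and $|p_{k+1}-p_k|\ge\sin(1/(2k))$. Therefore $w$ has no representative of bounded variation on $T$.

Finally, with a free initial state, minimize
$$r^2x(0)+\tfrac12\int_0^1|u|^2dt\qquad\text{subject to}\qquad x'=1,\quad g(u)-x\le0.$$
Feasibility forces $a:=x(0)\ge0$. For fixed $a$ the least cost is
$$r^2a+\tfrac12\int_a^{1+a}|w|^2ds\ \ge\ \tfrac12r^2a+\tfrac12\int_0^1|w|^2ds.$$
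So the unique optimal control is $u_*=w$. Condition (A2) holds, and (A3) holds with the state variation $y\equiv1$ and zero control variation. Thus Corollary 1 fails for one smooth convex constraint.

## 7. Conclusion

For $C^2$ data, a strongly convex Hamilton function and finitely many control-affine constraints, bounded variation of the control follows from the normal first order conditions. The Euler controls have uniformly bounded variation under the boundedness hypotheses of Theorem 4.4. For the convex problems of Theorem 5.1, no stability assumption is needed, and the sharp convergence order in $L^p$ is $\min\{1/2,1/p\}$.

Two questions remain open. The function in Example 4 is not analytic, and we do not know whether Theorem 4.3(i) extends to convex polynomial or analytic constraints. For nonconvex problems we have proved compactness of bounded families of Euler solutions. A convergence rate under a second order sufficient condition, without a rank condition, is still to be established.

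## Appendix A. Proof of Lemma 2.2

Condition (A3) is Robinson's constraint qualification for Problem 1. The multiplier rule in Banach spaces [16] gives a vector $\chi$ and a nonnegative functional $\nu\in L^\infty(T,\mathbb R^m)^*$ with $\nu(c)=0$ and
$$(J'+\chi^\top\psi')(y(0),y(1))+\int_0^1(f_{0,x}y+f_{0,u}w)\,dt+\nu(c_xy+c_uw)=0$$
for all solutions of $y'=f_xy+f_uw$.

The terms containing $y$ define a bounded functional on $C(T,\mathbb R^{n_x})$. They therefore equal $\int y^\top d\pi$ for a finite vector measure $\pi$. Let $\Phi$ be a fundamental matrix of $y'=f_xy$, and set
$$\lambda(t):=\Phi(t)^{-\top}\int_{(t,1]}\Phi(s)^\top d\pi(s).$$
This function has bounded variation. Taking $y(0)=0$ and using variation of constants and Fubini's theorem, we obtain
$$\int_0^1(\nabla_uH_0)^\top w\,dt+\nu(c_uw)=0\qquad\text{for all }w\in L^\infty. \tag{22}$$

By the Yosida–Hewitt theorem [15], $\nu$ is the sum of an integrable density $\eta\ge0$ and a functional $\nu_s\ge0$ with the following property. There are sets $B_k$ with $|B_k|\to0$ such that, for each $k$, $\nu_s$ annihilates all functions that vanish on $B_k$.

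Testing (22) with functions $w$ that vanish on $B_k$ gives $\nabla_uH=0$ a.e. outside $B_k$, and hence a.e. in $T$. Both parts of $\nu(c)=0$ are nonpositive, so both vanish. Thus $\eta^\top c=0$ a.e. ∎
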